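\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\renewcommand{\H}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf{Id}}
\newcommand{\Fi}{\mathbf\Phi}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
\Large\textbf{Explicit almost free unitaries and compressed sensing over quaternion matrices}
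\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
\textbf{Keywords}: compressed sensing, quaternion, restricted isometry property, explicit construction, strong convergence, free group.

\begin{abstract}
For fixed $r$, $q$ and $\varepsilon>0$ we construct, in deterministic time polynomial in $k$, a tuple of $r$ unitary matrices on which every noncommutative polynomial of degree at most $q$ with $k\times k$ coefficients has norm at most $1+\varepsilon$ times its norm in the regular representation of the free group. From these unitaries we build, for fixed $\varepsilon$, large $n$ and $\varepsilon n\le m\le n$, an explicit $m\times n$ measurement matrix whose entries are real $d\times d$ matrices, $d=n^{O(\log n)}$. It changes the norm of every quaternion $n\times d$ signal of rank $s\le m$ by a factor between $1-\sqrt{s/m}-\varepsilon$ and $1+\sqrt{s/m}+\varepsilon$. These are the constants of a Gaussian matrix on one fixed subspace. For small $\varepsilon$ and $m\ge57s$, this one matrix allows stable $\ell_1$ reconstruction of signals that are $s$-sparse in any quaternion orthonormal basis.
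\end{abstract}

\section{Introduction}

A sparse vector can be recovered from few linear measurements by $\ell_1$-norm minimization whenever the measurement matrix has the \textit{restricted isometry property} (RIP) with a small constant \cite{candes}. Bade\'nska and B{\l}aszczyk \cite{bb} carried this theorem over to the quaternion algebra $\H$, and in \cite{bbRIP} they verified its hypothesis for quaternion Gaussian matrices. Two of the directions left open in \cite{bb} are the passage to other algebraic structures and the search for RIP matrices that are not Gaussian. We treat them together and ask what a larger noncommutative algebra makes possible without any randomness.

For scalar entries, deterministic constructions remain far behind random ones. With $m$ rows, coherence arguments stop at sparsity $s\approx\sqrt m$. This barrier was broken in \cite{bdfkk}, and $s=m^{2/3-o(1)}$ was recently reached in \cite{km}. Block restricted isometry constants of some explicit families of subspaces are computed in \cite{young}. Explicit measurements for exact low-rank recovery, without an isometry guarantee, are given in \cite{fs}.

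A scalar matrix with fewer rows than columns has a kernel, so it always fails in some sparsifying basis. A matrix whose entries are the generators of a free group has no such defect: it is almost isometric on sparse signals in all bases at once. These generators, however, act on an infinite-dimensional space. Our main result imitates them by explicit matrices of polynomial size.

Let $\lambda$ be the regular representation of the free group on $r$ generators, and fix $r$, $q$ and $\varepsilon>0$. Theorem~\ref{free} constructs, in deterministic time $k^{O(1)}$, a unitary representation $\rho$ of dimension $k^{O(1)}$ such that
\begin{equation}\label{intro}
\Big\|\sum_{|w|\le q}a_w\otimes\rho(w)\Big\|\le(1+\varepsilon)\Big\|\sum_{|w|\le q}a_w\otimes\lambda(w)\Big\|\qquad\text{for all }a_w\in\C^{k\times k}.
\end{equation}
This is the upper bound in \textit{strong convergence}, discovered for random matrices in \cite{ht,cm}. For Haar unitaries of polynomial dimension, \eqref{intro} follows from \cite{bc}, concentration of measure and a net argument, but the net has size exponential in $k^2$. The closest deterministic results that we know are those of O'Donnell and Wu \cite{ow}, who construct permutation matrices and treat $k$ as a constant, and of Wang, Lau and Zhou \cite{wlz}, whose algorithms take the coefficients as input. In \eqref{intro} one tuple serves all coefficients, and their size is a fixed power of its dimension.

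As an application, Theorem~\ref{rip} gives, for large $n$ and $\varepsilon n\le m\le n$, an explicit $m\times n$ matrix with real $d\times d$ entries, $d=n^{O(\log n)}$, whose distortion on all quaternion signals of rank $s\le m$ is at most $\sqrt{s/m}+\varepsilon$. Corollary~\ref{rec} is the resulting reconstruction theorem. The implied constants in both theorems are enormous, so the results are theoretical. They do not give explicit RIP matrices over $\H$ itself.

The proof of \eqref{intro} starts from a finite quotient of large girth, in which the eigenvalues violating the free bound are rare. We construct unitaries that move every such exceptional eigenspace off itself. A slight rotation of the generators along these unitaries hardly affects the rest of the spectrum, while it damps the exceptional part. A bounded number of rotations removes that part.

Several ingredients are borrowed. Spreading vectors by unbiased bases and extractors is an idea of \cite{indyk,glr,fhs}, and condensing by point-line incidences comes from \cite{zuck}. The multiplier $\alpha^{|w|}$ is due to Haagerup \cite{haag}, and our model for it is a version of the one in \cite{ps}. Other sources are named where they are used.

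Section~2 fixes notation and lists the quoted results. Section~3 constructs the unitaries that move small subspaces, and Section~4 proves \eqref{intro}. The measurement matrices are built in Section~5 and used for reconstruction in Section~6. The last section lists open questions.

\section{Quaternion matrices and auxiliary facts}

A \textit{signal} is a matrix $\x\in\H^{n\times d}$, whose rows $x_1,\dots,x_n\in\H^d$ are its coordinates. We write $\norm{\x}_2$ for its Euclidean norm and $\norm{\x}_1=\sum_j\norm{x_j}_2$. The signal is \textit{$s$-sparse} if at most $s$ rows are nonzero. It has \textit{rank at most $s$} if its columns lie in an $s$-dimensional right subspace of $\H^n$. A \textit{measurement matrix} $\Fi=(\Phi_{ij})$ of size $m\times n$ has entries in $\R^{d\times d}$ and acts by
$$(\Fi\x)_i=\sum_{j}\Phi_{ij}x_j\in\H^d.$$
A vector with coordinates in the algebra $\H^{d\times d}$ is a $d$-tuple of such signals.

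All Hilbert spaces below are complex. The operator norm is $\norm{\cdot}$, the Schatten norms are $\norm{\cdot}_{S_p}$, and $\tau$ is the normalized trace. A tensor factor $\C^Z$ is called a \textit{register}. On it, $E_z$ is the projection onto the coordinate $z$, and $F_Z$ is the unitary Fourier matrix. Operators are extended by the identity to all other registers. We put $[T]=\{1,\dots,T\}$.

A construction is \textit{explicit} if a deterministic algorithm computes the entries of its matrices in time polynomial in their dimension and in the number of digits required. Our matrices arise from permutations, roots of unity and the expanders below by sums, products and tensor products. Thus only their dimensions need attention.

\begin{definition}
A family $(W_z)_{z\in Z}$ of unitaries on $\C^N$ is a $\mu$-expander if
$$\Big\||Z|^{-1}\sum_zW_zXW_z^*\Big\|_{S_2}\le\mu\norm{X}_{S_2}\qquad\text{whenever }\tr X=0.$$
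\end{definition}

We quote three facts.

\textbf{(F1)} For every odd $N$ there is an explicit $\mu_0$-expander of eight unitaries on $\C^N$, with an absolute $\mu_0<1$ \cite{ge}. Add the identity, take products and repeat members. For $\mu\le1/2$ and $T\ge1$ this gives a $\mu$-expander indexed by a field whose order is a power of $3$ between $T$ and $T\mu^{-O(1)}$. The order does not depend on $N$.

\textbf{(F2)} For Hermitian matrices $H_j$ and independent uniform signs $\epsilon_j$, the noncommutative Khintchine inequality \cite{buch} states that
$$\E\tr\Big(\sum_j\epsilon_jH_j\Big)^{2\ell}\le(2\ell)^\ell\tr\Big(\sum_jH_j^2\Big)^\ell.$$
The left side is unchanged if the signs are only $2\ell$-wise independent. The values of a uniformly random polynomial of degree less than $2\ell$ over a finite field are $2\ell$-wise independent.

\textbf{(F3)} For a prime $p$, at most $N$ points and at most $N$ lines in $\F_p^2$ have $O(N^{22/15}+N^2/p)$ incidences. For $N\le p^{4/3}$ this follows from \cite[Theorem~3]{sz}. For larger $N$ it follows from the bound $N^2/p+\sqrt p\,N$ of \cite{vinh}.

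The next lemma belongs to the circle of ideas of \cite{pisierQE}.

\begin{lemma}\label{cancel}
If $(W_z)_{z\in Z}$ is a $\mu$-expander on $\C^N$ and $a_z\in\C^{K\times K}$, then
$$\Big\|\sum_za_z\otimes W_z\Big\|\le|Z|\sqrt{\mu+K/N}\,\max_z\norm{a_z}.$$
\end{lemma}
\begin{proof}
Write two unit vectors of $\C^K\otimes\C^N$ as $N\times K$ matrices $X,Y$. The matrices $A=(XX^*)^{1/2}$ and $B=(YY^*)^{1/2}$ have $S_2$-norm one and trace at most $\sqrt K$. The matrix element of $a_z\otimes W_z$ between the two vectors is $\tr(Y^*W_zXa_z^T)$. By H\"older's inequality its modulus is at most
$$\norm{a_z}\norm{BW_zA}_{S_1}\le\norm{a_z}\,\big\|B^{1/2}W_zA^{1/2}\big\|_{S_2}=\norm{a_z}\sqrt{\tr(BW_zAW_z^*)}.$$
The average of the last trace over $z$ is at most $\mu+\tr A\tr B/N\le\mu+K/N$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Flattening unitaries}

\begin{definition}
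An operator $C$ on a space containing the register $\C^Z$ is $L$-flat on $Z$ if $\norm{E_zC}^2\le L/|Z|$ for every $z\in Z$.
\end{definition}

Suppose that the unitaries $R_z$ and the operators $B,C$ do not act on the register $\C^Z$. Computing the norm of a block row gives, for every $w\in Z$,
\begin{equation}\label{row}
\Big\|BE_wF_Z\Big(\sum_zE_zR_z\Big)C\Big\|^2=\frac1{|Z|}\Big\|B\Big(\sum_zR_zCC^*R_z^*\Big)B^*\Big\|.
\end{equation}
The sum $\sum_zR_zCC^*R_z^*$ has the same norm as the block matrix $(C^*R_z^*R_{z'}C)_{z,z'}$. Hence, for a contraction $C$,
\begin{equation}\label{gram}
\norm{C^*R_z^*R_{z'}C}\le\frac1{|Z|}\ \text{ for all }z\ne z'\quad\Longrightarrow\quad\Big\|\sum_zR_zCC^*R_z^*\Big\|\le2.
\end{equation}

The following lemma reduces the flattening of $C$ to that of an exceptional projection $A$. The flatness constant is the same in the hypothesis and in the conclusion, so the lemma can be iterated.

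\begin{lemma}\label{level}
There is an absolute integer $c_1$ with the following property. For integers $T\ge2$ and $L\ge1$ there are sets $Z_1,Z_2$, the second depending only on $T$, with
$$T\le|Z_1|\le(TL)^{c_1},\qquad T^2\le|Z_2|\le T^{c_1}.$$
For every $K$ there is also an explicit unitary $M$ on $\C^{Z_1}\otimes\C^{Z_2}\otimes\C^{[T]}\otimes\C^N$, $N\le K(TL)^{c_1}$, for which the following holds.

Let $R_z$, $z\in Z_1$, be unitaries on a space $\mathcal H$. Let $S'$ be a unitary on a space of dimension at most $K$ that consists of $\mathcal H$, $\C^{Z_2}$ and possibly auxiliary registers of its own. Put
$$S=MS'F_{Z_1}\sum_{z\in Z_1}E_zR_z.$$
If a contraction $C$ and a projection $A$ on $\mathcal H$ are such that $S'A$ is $8$-flat on $Z_2$ and
\begin{equation}\label{hyp}
\Big\|(\I-A)\Big(\sum_zR_zCC^*R_z^*\Big)(\I-A)\Big\|\le L,
\end{equation}
then $SC$ is $8$-flat on $[T]$.
\end{lemma}
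\begin{proof}
For $i=2$ and then $i=1$, take by (F1) a $\mu_i$-expander $(W^i_\omega)$ on $\C^N$ indexed by a field $\Omega_i\supset[T]$. Let $Z_i$ be the set of affine functions $\Omega_i\to\Omega_i$. The parameters are
$$\mu_2=\frac1{128T^2},\qquad\mu_1=\frac1{2(TL|Z_2|)^2}\le\mu_2,$$
and $N$ is the least odd integer not smaller than $K|Z_1|/\mu_1$. All sizes are as stated. Define
$$D_u=\sum_{z_1\in Z_1,\,z_2\in Z_2}E_{z_1}E_{z_2}\otimes W^1_{z_1(u)}W^2_{z_2(u)},\qquad M=F_{[T]}\sum_{u\in[T]}E_uD_u.$$
For $u\ne u'$, the values $z_i(u),z_i(u')$ of a random affine function are independent and uniform. Therefore the unitaries
$$\big(W^1_{z_1(u)}W^2_{z_2(u)}\big)^*\,W^1_{z_1(u')}W^2_{z_2(u')}$$
form a $\mu_1$-expander in $z_1$ for each fixed $z_2$, and a $\mu_2$-expander in $z_2$ for each fixed $z_1$.

Put $S_1=F_{Z_1}\sum_zE_zR_z$, $C_1=S'(\I-A)S_1C$ and $C_2=S'A$. By \eqref{row} and \eqref{hyp}, $C_1$ is $L$-flat on $Z_1$, so $\norm{C_1^*E_{z_1}E_{z_2}C_1}\le L/|Z_1|$. Apply Lemma~\ref{cancel} to the sum over $z_1$ and the triangle inequality to the sum over $z_2$. This gives
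$$\norm{C_1^*D_u^*D_{u'}C_1}\le|Z_2|L\sqrt{2\mu_1}=1/T.$$
The operator $C_2$ does not act on $\C^{Z_1}$, so $C_2^*D_u^*D_{u'}C_2$ is block diagonal in $z_1$. Lemma~\ref{cancel} bounds each block by $8\sqrt{2\mu_2}=1/T$.

By \eqref{row} and \eqref{gram}, both $MC_1$ and $MC_2$ are $2$-flat on $[T]$. Since $SC=MC_1+MC_2S_1C$, we get $\norm{E_tSC}\le2\sqrt{2/T}$ for all $t\in[T]$.
\end{proof}

We first flatten coordinate projections $E_B=\sum_{x\in B}E_x$.

\begin{lemma}\label{sets}
For every $\varphi\in(0,1)$ there is $c>0$ with the following property. For every sufficiently large finite set $X$ and $2\le T\le|X|^c$, there is an explicit unitary $S$ of dimension $|X|^{O(1)}$, acting on $\C^X$, $\C^{[T]}$ and auxiliary registers, such that $SE_B$ is $8$-flat on $[T]$ for all $B\subset X$ with $|B|\le|X|^{1-\varphi}$.
\end{lemma}
\begin{proof}
Call $\varphi$ \textit{admissible} if the statement holds for it. Any number in $(0,1)$ larger than an admissible one is admissible.

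Suppose that the statement is known for $\varphi$ and all sets of size $p$, or all sets of size $p^2$, with $p$ a large prime. Then every $\varphi'>\varphi$ is admissible. Indeed, for $X=\Z_N$ choose such a size $N'\in[N,4N]$ and add a register indexed by $v\in[N']$. The permutation $(x,v)\mapsto(x-v,v)$ turns $E_B$ into $\sum_uE_u\otimes E_{B_u}$, where $B_u=\{v:u+v\in B\}$ has at most $4|B|$ elements. It remains to flatten the second register.

Let $X=\F_p$ and $\varphi>1/2$. For $z\in[T]$ put $R_z=\operatorname{diag}(e^{2\pi izx^2/p})F_X$. By the evaluation of Gauss sums, the entries of $R_z^*R_{z'}$ have modulus $p^{-1/2}$ for $z\ne z'$. So $\norm{E_BR_z^*R_{z'}E_B}\le p^{1/2-\varphi}\le1/T$ if $c$ is small. By \eqref{row} and \eqref{gram}, every $\varphi>1/2$ is admissible.

Now let $\varphi\le1/2$, and assume that $1.01\varphi$ is admissible. Take $X=\F_p^2$ and use Lemma~\ref{level} with $L=1$. For small $c$ we may regard $Z_1$ as a subset of $\F_p$. For $y=(u,v,w)\in\F_p^3$ put
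$$h_z(y)=\big(v-zu,\ w-u(v-zu)\big)\in X.$$
The map $y\mapsto(h_z(y),u)$ is a bijection. Let $R_z$ be the permutation matrix of its inverse on $\mathcal H=\C^X\otimes\C^{\F_p}$. Then $R_zE_BR_z^*=E_{h_z^{-1}(B)}$. Hence \eqref{hyp} holds with $C=E_B$ and $A=E_{B'}$, where $B'$ is the set of those $y$ for which $h_z(y)\in B$ for at least two $z\in Z_1$.

Fix $z\ne z'$ and write $t=z'-z$, $h_z(y)=(\xi,\zeta)$ and $h_{z'}(y)=(\xi',\zeta')$. Since $\xi-\xi'=tu$, these two values determine $y$. They also satisfy $t(\zeta'-\zeta)=(\xi-\xi')^2$, that is,
$$t\zeta'-\xi'^2=-2\xi\xi'+(\xi^2+t\zeta).$$
Thus the point $(\xi',t\zeta'-\xi'^2)$ lies on the line with slope $-2\xi$ and intercept $\xi^2+t\zeta$. The point determines $(\xi',\zeta')$, and the line determines $(\xi,\zeta)$. By (F3) with $N=p^{2-2\varphi}$,
$$|B'|=O\Big(|Z_1|^2\big((p^3)^{\frac{44}{45}(1-\varphi)}+(p^3)^{1-\frac43\varphi}\big)\Big).$$
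Both exponents are smaller than $1-1.01\varphi$. For small $c$ and large $p$ we get $|B'|\le(p^3)^{1-1.01\varphi}$. The assumption, used with $|Z_2|$ in place of $T$, then provides $S'$. Lemma~\ref{level} gives $S$, of dimension $p^{O(1)}$ and independent of $B$.

So admissibility of $1.01\varphi$ implies that of every $\varphi'>\varphi$. The infimum of the admissible numbers is therefore zero.
\end{proof}

\begin{lemma}\label{diag}
Fix $\varphi,\delta>0$ and $\nu\ge1$. For all large $N$ there are explicit Hermitian unitaries $X_1,\dots,X_N$ of dimension $N^{O(1)}$ with the following property. Let $B,C$ be contractions on a space $\C^{[N]}\otimes\mathcal K$ of dimension at most $N^\nu$. If $\norm{E_xB}^2,\norm{E_xC}^2\le N^{-\varphi}$ for all $x\in[N]$, then
$$\Big\|\sum_xB^*E_xC\otimes X_x\Big\|\le\delta.$$
\end{lemma}
\begin{proof}
We may assume $\delta\le1$. Put $\mu=\delta^2/128$, and let $T$ be the size of a $\mu$-expander from (F1). We use Lemma~\ref{level} with this constant $T$ and $L=2$.

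Let $\ell=\lceil(\nu+2)/\varphi\rceil$. Embed $[N]$ in a field of characteristic two and order less than $2N$. Let $Y$ be the set of families $y=(y_z)_{z\in Z_1}$ of polynomials of degree less than $2\ell$ over this field. With $\operatorname{Tr}$ the trace to $\F_2$, put
$$R_z(y)=\sum_x(-1)^{\operatorname{Tr}y_z(x)}E_x,\qquad R_z=\sum_{y\in Y}R_z(y)\otimes E_y.$$
The matrices $H_x=C^*E_xC$ satisfy $\sum_xH_x^2\le N^{-\varphi}\I$. By (F2) and Markov's inequality, the fraction of those $y$ for which $\norm{C^*R_z(y)R_{z'}(y)C}>1/|Z_1|$ for some $z\ne z'$ is at most
$$|Z_1|^2N^\nu\big(2\ell|Z_1|^2N^{-\varphi}\big)^\ell\le1/N.$$
Let $A$ be the projection onto these $y$. Then \eqref{hyp} follows from \eqref{gram}. Since $|Y|=N^{O(1)}$, Lemma~\ref{sets} applied to $Y$ supplies $S'$.

The resulting unitary has the form $S=\sum_xE_x\otimes S_x$. It does not act on $\mathcal K$ and does not depend on $C$. Hence $SB$ and $SC$ are both $8$-flat on $[T]$. Take a $\mu$-expander $(W_t)_{t\in[T]}$ on a new register, of dimension at least $\mu^{-1}N^\nu$ times that of $S_x$. Set $U_x=S_x^*\big(\sum_tE_t\otimes W_t\big)S_x$. By Lemma~\ref{cancel},
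$$\Big\|\sum_xB^*E_xC\otimes U_x\Big\|=\Big\|\sum_t(SB)^*E_t(SC)\otimes W_t\Big\|\le8\sqrt{2\mu}=\delta.$$
Exchanging $B$ and $C$ and taking adjoints gives the same bound for $U_x^*$. We take $X_x=\left(\begin{smallmatrix}0&U_x\\U_x^*&0\end{smallmatrix}\right)$.
\end{proof}

\section{Explicit almost free unitaries}

Let $\Gamma$ be the free group with generators $g_1,\dots,g_r$ and identity $e$. Its Cayley tree has the edges $\{v,g_jv\}$. The left regular representation $\lambda$ acts on $\ell_2(\Gamma)$, with basis $(\xi_w)$. All representations are unitary.

A \textit{polynomial} of size $k$ and degree at most $q$ is a sum $f=\sum_{|w|\le q}a_w\otimes w$ with $a_w\in\C^{k\times k}$. Rectangular coefficients are padded with zeros. We write $f(\rho)=\sum_wa_w\otimes\rho(w)$ and note that $\norm{a_w}\le\norm{f(\lambda)}$. A \textit{pencil} is a self-adjoint polynomial of degree at most one. The unitary
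\begin{equation}\label{fell}
v\otimes\xi_w\mapsto\rho(w)^{-1}v\otimes\xi_w
\end{equation}
transforms $\rho\otimes\lambda$ into a multiple of $\lambda$. This is Fell's absorption principle.

If $h$ is a pencil and $h(\lambda)$ is invertible, let $b_w$ be the block of $h(\lambda)^{-1}$ leading from $\xi_e$ to $\xi_w$. We measure progress by
$$\Theta(h)=\max_{1\le|w|\le2}\norm{b_w}.$$

Fix $\alpha\in(0,1)$ and put $\beta=\sqrt{1-\alpha^2}$. Consider the orthogonal sum of a line spanned by a unit vector $\omega$ and of $r$ copies of $\ell_2(\Gamma)$, with bases $(\xi^j_w)$. Define a representation $\pi$ on it by
$$\pi(g_j)\omega=\alpha\omega+\beta\xi^j_{g_j},\qquad\pi(g_j)\xi^j_e=-\beta\omega+\alpha\xi^j_{g_j},$$
and by $\pi(g_i)\xi^j_w=\xi^j_{g_iw}$ in all other cases. Then $\pi(g_j)^{-1}\omega=\alpha\omega-\beta\xi_e^j$. Along a reduced word, a component that has left $\omega$ moves away from the edge $\{e,g_j\}$ and never returns. Hence
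\begin{equation}\label{poisson}
\langle\pi(w)\omega,\omega\rangle=\alpha^{|w|}.
\end{equation}

\begin{lemma}\label{schur}
Let $h$ be a pencil with $0<\gamma\le h(\lambda)\le1$. There is a pencil $h^\flat$ of the same size such that $\gamma\le h^\flat(\lambda)\le1$, $\Theta(h^\flat)\le\alpha\Theta(h)$, and, for every representation $\rho$,
$$h^\flat(\rho)\ge0\quad\Longrightarrow\quad h(\rho\otimes\pi)\ge0.$$
\end{lemma}
\begin{proof}
Let $D_j$ be the compression of $h(\pi)$ to the $j$-th copy of $\ell_2(\Gamma)$. It is $h(\lambda)$ with the two blocks on the edge $\{e,g_j\}$ multiplied by $\alpha$. Multiplying them by $-1$ instead amounts to a change of sign on one side of that edge, which is a unitary conjugation. By convexity, $D_j\ge\gamma$.

Apply \eqref{fell} on each copy. The compression of $h(\rho\otimes\pi)$ to the complement of $\omega$ becomes $\bigoplus_jD_j\otimes\I$. The block from $\omega$ to the $j$-th copy becomes
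$$v\mapsto\beta\,(a_{g_j}\otimes\I)v\otimes\xi^j_{g_j}-\beta\,\big(a_{g_j}^*\otimes\rho(g_j)^{-1}\big)v\otimes\xi^j_e.$$
The Schur complement at $\omega$ therefore involves only $\I$ and the $\rho(g_j)^{\pm1}$, with coefficients independent of $\rho$. Call it $h^\flat(\rho)$. The stated implication is the Schur complement criterion.

For $\rho=\lambda$, Fell's principle gives $\gamma\le h(\lambda\otimes\pi)\le1$. The operator $h^\flat(\lambda)^{-1}$ is the compression of $h(\lambda\otimes\pi)^{-1}$ to $\omega$, so it lies between $1$ and $1/\gamma$. Approximate the inverse by polynomials in $h$ and use \eqref{poisson}. This shows that the blocks of $h^\flat(\lambda)^{-1}$ are $\alpha^{|w|}b_w$.
\end{proof}

The next lemma imitates the tensor product with $\pi$ in finite dimension.

\begin{lemma}\label{rotate}
Fix $r$, $\nu$ and $\gamma,\delta\in(0,1)$, and assume that $2r\sqrt{2-2\alpha}\le\gamma/4$. For all large $k$ there is an explicit representation $\lambda_G$ of dimension at most $k^4$, independent of $\nu$, with the following property. From any representation $\rho$ of dimension at most $k^\nu$ one can explicitly construct a representation $\rho'$ of dimension $k^{O(1)}$ such that, for every pencil $h$ of size at most $k$ with $\gamma\le h(\lambda)\le1$,
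$$h(\rho\otimes\lambda_G\otimes\pi)\ge\delta\quad\Longrightarrow\quad h(\rho')\ge0.$$
\end{lemma}
\begin{proof}
In every representation the spectrum of $h$ lies in $[-2r-1,2r+1]$. Fix a real polynomial $\psi$ that is nonnegative on this interval, at least $1$ on $[-2r-1,0]$ and at most $1/4$ on $[\delta,2r+1]$. Let $q_0$ be its degree.

\textit{The group.} Following Margulis \cite{marg}, embed $\Gamma$ in $SL_2(\Z)$. The entries of a word grow at most exponentially with its length. So, for some $c>0$, no nontrivial word of length at most $c\log p$ is trivial modulo a large prime $p$. Choose a prime $p\in[k,2k]$ and a fixed finite quotient $G_0$ of $\Gamma$ into which the ball of radius $q_0$ injects. Let $G=SL_2(\F_p)\times G_0$, and let $\chi:G\to G_0$ be the projection. The representation $\lambda_G$ is the action of $\Gamma$ on $\C^G$ by left translation. Its dimension $N=|G|$ lies in $[k,k^4]$. Write $\tilde\rho=\rho\otimes\lambda_G$.

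\textit{The exceptional subspace.} Let $H=h(\tilde\rho)$, and let $P$ be its spectral projection for $(-\infty,\gamma/2)$. Take the largest integer $\ell$ with $2\ell\le c\log p$. For $x\in G$, the block $E_x(\I-H)^{2\ell}E_x$ is given by the coefficient of $(1-h)^{2\ell}$ at $e$. Its norm is therefore at most $(1-\gamma)^{2\ell}$. Since $(\I-H)^{2\ell}\ge(1-\gamma/2)^{2\ell}P$,
\begin{equation}\label{lev}
\norm{E_xP}^2\le\Big(\frac{1-\gamma}{1-\gamma/2}\Big)^{2\ell}\le N^{-\varphi},
\end{equation}
where $\varphi>0$ depends only on $r$ and $\gamma$.

\textit{The rotation.} Order the pairs $(j,t)\in[r]\times G_0$. For each pair in turn, add a register carrying a family $(X^{j,t}_x)_{x\in G}$ from Lemma~\ref{diag}. We use that lemma with the above $\varphi$, with a small constant accuracy $\delta'$, and with an exponent large enough to cover $\C^k$, the space of $\tilde\rho$ and all earlier registers. The number of pairs is constant, so the total dimension is $k^{O(1)}$. Define
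$$\rho'(g_j)=\tilde\rho(g_j)\Big(\alpha\I+i\beta\sum_{x\in G}E_x\otimes X_x^{j,\chi(x)}\Big).$$
These operators are unitary and independent of $h$. For $H'=h(\rho')$ we have
\begin{equation}\label{close}
\norm{H'-H}\le2r\sqrt{2-2\alpha}\le\gamma/4.
\end{equation}

Let $|w|\le q_0$. The path from $e$ to $w$ crosses distinct edges $\{v_l,g_{j_l}v_l\}$, and
$$\rho'(w)=\tilde\rho(w)\sum_xE_x\otimes\prod_{l=1}^{|w|}\Big(\alpha\I\pm i\beta X_{v_lx}^{j_l,\chi(v_lx)}\Big).$$
By the choice of $G_0$, the factors in the product act on distinct registers. Expand the product and split the sum according to the value $t=\chi(x)$. Apart from $\alpha^{|w|}\tilde\rho(w)$, we obtain at most $2^{q_0}|G_0|$ terms, with scalar factors of modulus at most one. Each has the form
$$Q=\tilde\rho(w)\sum_{\chi(x)=t}E_x\otimes O_x\otimes X_{vx}.$$
Here $X$ is the family on the last register involved, $v\in\Gamma$, and the $O_x$ are unitaries on earlier registers.

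For a contraction $a$ on $\C^k$ we have $P(a\otimes Q)P=\sum_xB^*E_xC\otimes X_x$, where
$$B=\lambda_G(v)\big(a\otimes\tilde\rho(w)\big)^*P,\qquad C=\lambda_G(v)\Big(\sum_{\chi(x)=t}E_x\otimes O_x\Big)P.$$
The factors in front of $P$ are contractions that permute the coordinates $x$. By \eqref{lev}, Lemma~\ref{diag} applies, and so
\begin{equation}\label{damp}
\big\|P\big(a\otimes(\rho'(w)-\alpha^{|w|}\tilde\rho(w))\big)P\big\|\le2^{q_0}|G_0|\delta'.
\end{equation}

\textit{Conclusion.} Write $\psi(h)=\sum_wm_w\otimes w$. The sum $\sum_w\norm{m_w}$ is bounded in terms of $r$ and $\psi$. By \eqref{poisson}, the operator $\sum_w\alpha^{|w|}m_w\otimes\tilde\rho(w)$ is a compression of $\psi(h(\tilde\rho\otimes\pi))$. Under the hypothesis its norm is at most $1/4$. For small $\delta'$, \eqref{damp} now gives $\norm{P\psi(H')P}\le1/2$.

Suppose that $H'u=\theta u$ for a unit vector $u$ and some $\theta<0$. By \eqref{close},
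$$\frac\gamma2\norm{(\I-P)u}\le\norm{(H-\theta)u}\le\frac\gamma4,$$
so $\norm{Pu}^2\ge3/4$. But $\psi(H')\ge uu^*$, whence $\norm{P\psi(H')P}\ge3/4$. This contradiction proves that $H'\ge0$.
\end{proof}

\begin{theorem}\label{free}
Fix $r,q\ge1$ and $\varepsilon>0$. For every $k\ge2$ one can construct, in deterministic time $k^{O(1)}$, a unitary representation $\rho$ of the free group on $r$ generators, of dimension $k^{O(1)}$, such that
$$\norm{f(\rho)}\le(1+\varepsilon)\norm{f(\lambda)}$$
for every polynomial $f$ of size at most $k$ and degree at most $q$. The implied constants depend only on $r$, $q$ and $\varepsilon$.
\end{theorem}
\begin{proof}
Fix a small $\gamma\in(0,1/2)$ and a rational $\alpha$ as in Lemma~\ref{rotate}. Put
$$\theta_i=\frac{\gamma}{4r^2}\,\alpha^{-i/2}.$$
Choose $i_0$ with $\theta_{i_0}\ge1/\gamma$, and let $\delta=\min\{\gamma/i_0,\ \gamma^2\theta_0(1-\sqrt\alpha)\}$. Let $\mathcal P_i$ be the class of pencils with
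$$\gamma+i\delta\le h(\lambda)\le1,\qquad\Theta(h)\le\theta_i.$$
We prove the following claim by induction on $i\le i_0$: for every $k$ there is an explicit $\rho$ of dimension $k^{O(1)}$ such that $h(\rho)\ge0$ for all $h\in\mathcal P_i$ of size at most $k$. It is enough to consider large $k$.

Let $h\in\mathcal P_0$ and $|w|=1$. The identity $h(\lambda)h(\lambda)^{-1}=\I$ gives
$$a_wb_e=-\sum_{|u|\le1,\ u\ne w}a_ub_{u^{-1}w}.$$
Since $b_e\ge\I$, we get $\norm{a_w}\le2r\theta_0$. Also $a_e\ge\gamma$. Thus $h(\rho)\ge\gamma-4r^2\theta_0=0$ for every $\rho$, and the trivial representation will do.

Assume the claim for $i$. Let $\rho$ be the representation it provides for size $k^5$, and let $\rho'$ be given by Lemma~\ref{rotate}. For $h\in\mathcal P_{i+1}$ of size at most $k$, put $h_1=(h-\delta)^\flat$. By Lemma~\ref{schur} and the resolvent identity,
$$\gamma+i\delta\le h_1(\lambda)\le1,\qquad\Theta(h_1)\le\alpha(\theta_{i+1}+\delta/\gamma^2)\le\theta_i.$$
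Tensor the coefficient of $h_1$ at each $w$ with $\lambda_G(w)$. By \eqref{fell}, this preserves the spectrum of $h_1(\lambda)$ and the norms of the blocks of its inverse. The new pencil belongs to $\mathcal P_i$ and has size at most $k^5$, so $h_1(\rho\otimes\lambda_G)\ge0$. Lemma~\ref{schur} gives $h(\rho\otimes\lambda_G\otimes\pi)\ge\delta$, and Lemma~\ref{rotate} gives $h(\rho')\ge0$. This proves the claim.

The class $\mathcal P_{i_0}$ contains all pencils with $2\gamma\le h(\lambda)\le1$. For a pencil $f$ with $\norm{f(\lambda)}=1$, take $h=\frac12\big(1+2\gamma\pm(1-2\gamma)f\big)$. We obtain $\norm{f(\rho)}\le(1+2\gamma)/(1-2\gamma)$. Any polynomial can be replaced by the self-adjoint polynomial $\left(\begin{smallmatrix}0&f\\f^*&0\end{smallmatrix}\right)$, so the theorem holds for $q=1$.

We pass from $q$ to $2q$ by the usual linearization argument \cite{pisierL,bc}. Let $f$ be self-adjoint, of degree at most $2q$, with $\norm{f(\lambda)}=1$. Let $\mathcal B$ be the ball of radius $q$ in $\Gamma$, and let $n_w$ count the pairs $u,v\in\mathcal B$ with $u^{-1}v=w$. The Hermitian block matrix $(a_{u^{-1}v}/n_{u^{-1}v})_{u,v\in\mathcal B}$ has norm at most $|\mathcal B|$. After adding $|\mathcal B|\I$, it can be written as $(c_u^*c_v)_{u,v}$.

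The polynomial $f_1=\sum_vc_v\otimes v$ has degree at most $q$ and size at most $k|\mathcal B|$, and $f_1^*f_1=f+|\mathcal B|^2$. The theorem for degree $q$ and accuracy $\varepsilon'$ yields
$$f(\rho)\le(1+\varepsilon')^2(1+|\mathcal B|^2)-|\mathcal B|^2\le1+\varepsilon$$
when $\varepsilon'$ is small. The same argument applies to $-f$.
\end{proof}

For $r\ge3$ and small $\varepsilon$ the dimension of $\rho$ must exceed $k$. Otherwise we could take $f=\sum_j\overline{\rho(g_j)}\otimes g_j$, for which $\norm{f(\rho)}=r$ and $\norm{f(\lambda)}=2\sqrt{r-1}$. So polynomial growth in $k$ is necessary.

\section{Restricted isometry property}

In Theorem~\ref{free} the number of generators is fixed, whereas signals have unbounded length. We bridge this gap with a bounded number of unitaries that average every $n\times n$ matrix to its trace. The first lemma uses the symmetrization argument of Rudelson \cite{rud}.

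\begin{lemma}\label{moment}
Let $(W_\omega)$ be a $\mu$-expander on $\C^n$ indexed by a field $\Omega\supset Z$. Let $P$ be a projection with $\tau(P)\le1/(2|Z|)$. For a uniformly random polynomial $y$ of degree less than $2\ell$ over $\Omega$, put $\Sigma(y)=\sum_{z\in Z}W_{y(z)}PW_{y(z)}^*$. If $\mu\le(2|Z|)^{-\ell}$ or $\mu\le(2|Z|\sqrt n)^{-1}$, then
$$\E\,\tau\big(\Sigma(y)^{2\ell}\big)\le(10\ell)^{2\ell}.$$
\end{lemma}
\begin{proof}
The moment is unchanged if the summands $P_z$ of $\Sigma$ are made fully independent. Write $|X|_t=(\E\,\tau|X|^t)^{1/t}$ and $\Delta=\E P_z-\tau(P)\I$. We have $\norm{\Delta}\le1$ and $|\Delta|_2\le\mu$. Hence $|\Delta|_{2\ell}\le\min\{\mu^{1/\ell},\mu\sqrt n\}\le1/(2|Z|)$, and so $|\E\Sigma|_{2\ell}\le1$. Symmetrization, (F2) and $P_z^2=P_z$ give
$$|\Sigma|_{2\ell}\le1+2\Big|\sum_z\epsilon_zP_z\Big|_{2\ell}\le1+\sqrt{8\ell\,|\Sigma|_{2\ell}}\le1+4\ell+\tfrac12|\Sigma|_{2\ell}.$$
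Thus $|\Sigma|_{2\ell}\le10\ell$.
\end{proof}

\begin{lemma}\label{subspaces}
Fix a sufficiently large integer $T$. For all large odd $n$ there is an explicit unitary $S$ of dimension $n^{O(\log n)}$, acting on $\C^n$, $\C^{[T]}$ and auxiliary registers, such that $SP$ is $8$-flat on $[T]$ for every projection $P$ on $\C^n$ with $\tau(P)\le T^{-3c_1}$.
\end{lemma}
\begin{proof}
Start from $(n_0,T_0)=(n,T)$. At stage $i$ we have to flatten, on $[T_i]$, all projections $P$ on $\C^{n_i}$ with $\tau(P)\le T_i^{-3c_1}$. We use Lemma~\ref{level} with both parameters equal to $T_i$, so that $\tau(P)\le1/(2|Z_1|)$. Let $Y$ be the set of polynomials in Lemma~\ref{moment} for $Z=Z_1$. On $\mathcal H=\C^{n_i}\otimes\C^Y$ put $R_z=\sum_yW_{y(z)}\otimes E_y$.

Suppose first that $T_i<n$. Take $\ell=3c_1^2$ and $\mu=(2|Z_1|)^{-\ell}$. Then $|Y|$ is odd and at most $T_i^{O(1)}$. Let $A$ be the spectral projection of $\sum_y\Sigma(y)\otimes E_y$ for $(T_i,\infty)$. It satisfies \eqref{hyp}. If $T\ge100\ell^2$, then
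$$\tau(A)\le(10\ell/T_i)^{2\ell}\le T_i^{-\ell}\le|Z_2|^{-3c_1}.$$
So a solution of the problem for $(n_{i+1},T_{i+1})=(n_i|Y|,|Z_2|)$ can serve as $S'$.

Since $T_i^2\le T_{i+1}\le T_i^{c_1}$, after at most $\lceil\log_2\log_2n\rceil$ stages we reach $n\le T_i\le n^{c_1}$. At this point $n_i\le T_i^{c_2}$ for an absolute constant $c_2$. Now take $\mu=(2|Z_1|\sqrt{n_i})^{-1}$, so that $T_i\le|\Omega|\le T_i^{c_3}$ with $c_3$ absolute. For any fixed $\ell>c_2$ and large $n$, the fraction of those $y$ for which $\norm{\Sigma(y)}>T_i$ is at most
$$n_i(10\ell/T_i)^{2\ell}\le T_i^{-\ell}\le|Y|^{-1/(2c_3)}.$$
Let $A$ be the projection onto these $y$, and let $c$ be the constant of Lemma~\ref{sets} for $\varphi=1/(2c_3)$. Since $|Y|\ge T_i^{2\ell}$, a large constant $\ell$ ensures that $|Z_2|\le|Y|^c$. Lemma~\ref{sets} then supplies $S'$, and the recursion ends.

The dimension at the last stage is $n^{O(1)}$. Each earlier stage squares it and multiplies it by $n^{O(1)}$. The final dimension is therefore $n^{O(\log n)}$.
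\end{proof}

\begin{lemma}\label{average}
For every $\kappa>0$ there is $J$ with the following property. For all large odd $n$ there are explicit unitaries $V_1,\dots,V_J$ on $\C^n\otimes\C^{d_1}$, $d_1=n^{O(\log n)}$, such that
$$\Big\|\frac1J\sum_jV_j(X\otimes\I)V_j^*-\tau(X)\I\Big\|\le\kappa\norm X\qquad\text{for all }X\in\C^{n\times n}.$$
\end{lemma}
\begin{proof}
Take a large $T\ge64/\kappa$ and the unitary $S$ of Lemma~\ref{subspaces}. Take a $\mu$-expander $(W_\omega)$ on $\C^n$ with $(4\mu/\kappa)^2\le T^{-3c_1}$. With $D=\sum_{t\in[T]}e^{2\pi it/T}E_t$, our unitaries are the products $D^uSW_\omega$, $u\in[T]$.

Let $X$ be a Hermitian contraction, and let $\Delta$ be the average of $W_\omega XW_\omega^*-\tau(X)\I$. The spectral projection $A$ of $|\Delta|$ for $(\kappa/4,\infty)$ satisfies $\tau(A)\le T^{-3c_1}$ and $\pm\Delta\le\kappa/4+2A$. The average of $D^uSAS^*D^{-u}$ equals $\sum_tE_tSAS^*E_t$, which is at most $8/T$. The error is thus at most $\kappa/4+16/T\le\kappa/2$. A general $X$ is split into its real and imaginary parts.
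\end{proof}

\begin{theorem}\label{rip}
Fix $\varepsilon\in(0,1)$. For all sufficiently large $n$ and $\varepsilon n\le m\le n$ one can construct, in deterministic time $n^{O(\log n)}$, a number $d=n^{O(\log n)}$ and an $m\times n$ matrix $\Fi$ with entries in $\R^{d\times d}$ such that
$$\Big(1-\sqrt{s/m}-\varepsilon\Big)\norm\x_2\le\norm{\Fi\x}_2\le\Big(1+\sqrt{s/m}+\varepsilon\Big)\norm\x_2$$
for every $s\le m$ and every $\x\in\H^{n\times d}$ of rank at most $s$. The implied constants depend only on $\varepsilon$.
\end{theorem}
\begin{proof}
Choose a large odd $N$ and a small $\kappa>0$, both depending only on $\varepsilon$. Let $b$ be the least odd integer not smaller than $n/N$. Put $n'=Nb$ and $M=\lfloor m/b\rfloor$. For large $n$ we have $\varepsilon N/3\le M\le N$. We construct an $Mb\times n'$ matrix, from which we then delete columns and to which we add zero rows.

Split $\C^{n'}$ into $N$ blocks of length $b$. For $u\in\Z_N$, let $Q_u:\C^{n'}\to\C^{Mb}$ retain the blocks $u+1,\dots,u+M$, taken cyclically. Then $\sum_uQ_u^*Q_u=M\I$. Take $V_1,\dots,V_J$ from Lemma~\ref{average} for $n'$. Take $\rho$ from Theorem~\ref{free} for $NJ$ generators $g_{u,j}$, degree $2$, accuracy $\kappa$ and size $4n'd_1$. Set
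$$\Fi=\frac1{\sqrt{JM}}\sum_{u,j}Q_uV_j\otimes\rho(g_{u,j}).$$
The entries of $\Fi$ act on $\C^{d'}$, where $d'=d_1\dim\rho$. We regard this space as $\R^d$, with $d=2d'$.

Let $\mathcal V\subset\H^{n'}=\R^{n'}\otimes\R^4$ be a right subspace of dimension $s$. Its orthogonal projection $P$ is multiplication by a Hermitian quaternion matrix, whose diagonal entries are real and sum to $s$. Written as a $4\times4$ array of $n'\times n'$ blocks, $P$ therefore has diagonal blocks of trace $s$ and other blocks of trace zero. Lemma~\ref{average} gives
\begin{equation}\label{avP}
\frac1J\sum_jV_jPV_j^*\le\frac s{n'}+4\kappa.
\end{equation}

Let $O$ be an isometry from $\C^{4s}$ onto $\mathcal V\otimes_\R\C\subset\C^{n'}\otimes\C^4$. The signals with columns in $\mathcal V$ form the space $\mathcal V\otimes_\R\C^{d'}$, which is the range of $O\otimes\I$. We must therefore bound the singular values of $f(\rho)$, where
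$$f=\sum_{u,j}a_{u,j}\otimes g_{u,j},\qquad a_{u,j}=\frac{Q_uV_j(O\otimes\I)}{\sqrt{JM}}.$$
Write $i=(u,j)$. We have $\sum_ia_i^*a_i=\I$ and $\norm{a_i}^2\le1/M$. By \eqref{avP} and $s\le m\le(M+1)b$,
$$\sigma^2:=\Big\|\sum_ia_ia_i^*\Big\|\le\frac NM\Big(\frac s{n'}+4\kappa\Big)\le\frac sm+\frac1M+\frac{12\kappa}\varepsilon.$$

We now use the decomposition of Haagerup and Pisier \cite{hp}. Let $e_i$ be the projection of $\ell_2(\Gamma)$ onto the words beginning with $g_i^{-1}$. Write $f(\lambda)=A_1+A_2$, where
$$A_1=\sum_ia_i\otimes\lambda(g_i)(\I-e_i),\qquad A_2=\sum_ia_i\otimes\lambda(g_i)e_i.$$
The summands of $A_1$ have orthogonal ranges, so $A_1^*A_1=\I-\sum_ia_i^*a_i\otimes e_i$ lies between $1-1/M$ and $1$. The $e_i$ are mutually orthogonal, so $A_2A_2^*\le\sigma^2$. Consequently, for every vector $v$,
$$\sigma_0\norm v\le\norm{f(\lambda)v}\le(1+\sigma)\norm v,\qquad\sigma_0=\max\big\{0,\sqrt{1-1/M}-\sigma\big\}.$$
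We may assume that $\sigma\le2$. Theorem~\ref{free}, applied to $f$ and to $9-f^*f$, gives
$$\sigma_0^2-9\kappa\le f(\rho)^*f(\rho)\le(1+\kappa)^2(1+\sigma)^2.$$
For large $N$ and small $\kappa$ this implies the assertion.
\end{proof}

The numbers $1\pm\sqrt{s/m}$ are the asymptotic extreme singular values of a normalized Gaussian $m\times s$ matrix. Here they hold for all subspaces simultaneously.

The size $d$ cannot be bounded. Complex $n\times d$ matrices of rank at most $s$ form a variety of dimension $s(n+d-s)$. A linear map into $\C^{md}$ that annihilates no nonzero matrix of this kind needs $md\ge s(n+d-s)$. Taking $s=\lfloor m/2\rfloor$ shows that, for $\varepsilon<1/4$, $d$ is at least of order $n$.

\section{Stable reconstruction in every basis}

For $\z\in\H^{n\times d}$, let $\z_s$ retain $s$ rows of largest norm.

\begin{corollary}\label{rec}
Let $\Fi$ be the matrix of Theorem~\ref{rip} for some $\varepsilon\le10^{-3}$, and let $1\le s\le m/57$. Let $\mathbf\Psi\in\H^{n\times n}$ be any unitary matrix, let $\z\in\H^{n\times d}$, and suppose that $\norm{\Fi(\mathbf\Psi\z)-\y}_2\le\eta$. Then every minimizer $\z^\#$ of $\norm{\z'}_1$ subject to $\norm{\Fi(\mathbf\Psi\z')-\y}_2\le\eta$ satisfies
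$$\norm{\z^\#-\z}_2\le\frac{C_0}{\sqrt s}\norm{\z-\z_s}_1+C_1\eta,$$
with absolute constants $C_0,C_1$. In particular, an $s$-sparse $\z$ is recovered exactly from noiseless data.
\end{corollary}
\begin{proof}
If $\z'$ is $2s$-sparse, then $\mathbf\Psi\z'$ has rank at most $2s$ and the same norm as $\z'$. So the real linear map $\z'\mapsto\Fi(\mathbf\Psi\z')$ has block restricted isometry constant
$$\delta_{2s}\le\big(1+\sqrt{2/57}+10^{-3}\big)^2-1<0.413<\sqrt2-1.$$
Under the condition $\delta_{2s}<\sqrt2-1$, the estimate is the block-sparse recovery theorem of Eldar and Mishali \cite[Theorem~2]{em}. Its counterpart for quaternion scalars is \cite[Theorem~4.1]{bb}.
\end{proof}

\section{Conclusions}

For a fixed number of generators, degree and accuracy, explicit unitaries of dimension polynomial in $k$ satisfy the free norm bound for all coefficients of size $k$. When the number of rows is proportional to the signal length, they yield deterministic measurement matrices with Gaussian constants in every quaternion basis. The entries of these matrices have quasi-polynomial size.

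The following questions remain open:\\
-- whether $d=n^{O(1)}$ suffices in Theorem~\ref{rip},\\
-- whether Theorem~\ref{free} holds with dimension polynomial in both $k$ and $r$,\\
-- whether Theorem~\ref{rip} holds without the restriction $m\ge\varepsilon n$,\\
-- whether the exponents can be made small enough for numerical experiments.

\end{document}
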